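# Exact Influence Ranges for Interval-Based Qualitative Probabilistic Networks with Separated Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Although inference in interval-based qualitative probabilistic networks is known to be NP-hard, this hardness concerns the order in which intervals are added. It does not tell us which influences the network actually permits. In this paper, we determine this exact range for binary networks with a single observed root, provided that all intervals are non-negative or that the trade-offs are *separated*, a property given by two graph conditions. The limits of the range are expressed in path sums and activation probabilities of threshold cascades. For these networks, computing the range is #P-hard, but a randomised polynomial-time algorithm finds an enclosing interval that is at most $1+\varepsilon$ times as long. If either graph condition is dropped, no such algorithm exists unless NP = RP. For non-negative intervals we also derive the best possible node-by-node composition operator, and show that even this operator can overestimate an influence exponentially.

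## 1 Introduction

Qualitative probabilistic networks [19], or QPNs, describe the effect of one variable on another by a sign. To resolve conflicts between signs, Renooij and Van der Gaag introduced strong and weak signs [16] and influence intervals [17]. They suspected that the enhanced signs hold more information than their operators extract [16]. Kwisthout and Tel [13] embedded the signs in the interval model, and proved that it is NP-hard to find an order of evaluation that gives an informative interval.

Addition of intervals depends on the order because sums are cut off at $\pm1$. If all intervals are non-negative, this dependence disappears. We ask whether the computed interval is then the right one, and if not, what the right one is. It turns out that the cut-off is applied in the wrong place. It belongs to each random set of affected parents, before expectations are taken. This leads to an exact formula, which extends to a class of networks with trade-offs.

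Exact inference has been studied by De Campos and Cozman for networks that mix qualitative statements with numerical tables. They gave a multilinear program and an $\mathrm{NP}^{\mathrm{PP}}$-hardness proof [1], and a linear-time algorithm for binary polytrees with one observation [2]. Upper bounds on influences are known from information theory: sums over paths [4, 6], and the percolation bound of Polyanskiy and Wu [14], which uses one coefficient per node. We use the same kind of coupling as [14], but obtain bounds that are attained, and that account for opposite signs and for lower limits on strength. Our cascades are instances of the general threshold model of Kempe, Kleinberg and Tardos [12].

In Section 2 we define the problem. In Section 3 we prove the formula, first for non-negative intervals (Theorem 5) and then for separated trade-offs (Theorem 8). In Section 4 we show that the range is hard to compute but can be approximated, and that the approximation fails without either separation condition. In Section 5 we derive the optimal composition operator for non-negative intervals. We conclude in Section 6.

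## 2 Interval-based QPNs

An *interval network* is a directed acyclic graph $G$ in which every node is a variable with values 0 and 1, and every arc $(u,v)$ has an interval $I_{uv}\subseteq[-1,1]$ with rational limits. Arcs with interval $[0,0]$ are deleted. We write $\pi(v)$ for the set of parents of $v$. A *model* of the network gives each node $v$ a table $f_v(x)=\Pr(v=1\mid \pi(v)=x)$. Changing $x_u$ from 0 to 1, with the other parents fixed at any values, must change $f_v$ by a number in $I_{uv}$. Enhanced QPNs with cut-off $\alpha$ are a special case, with strong signs $\pm[\alpha,1]$ and weak signs $\pm[0,\alpha]$.

Let $\ell_{uv}=\min\{|t|:t\in I_{uv}\}$ and $\ell_v(S)=\sum_{u\in S}\ell_{uv}$. We call an arc *forced* if $\ell_{uv}>0$. A model exists if and only if $\ell_v(\pi(v))\le1$ for every $v$. Necessity follows by switching the forced parents one at a time, each in the direction that increases $f_v$. For sufficiency, take the *minimal tables*
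$$f_v(x)=\sum_{u\in\pi(v)}\ell_{uv}z_u,$$
where $z_u=1-x_u$ if $I_{uv}\subseteq[-1,0)$, and $z_u=x_u$ otherwise. We assume throughout that a model exists.

The operators of [13, 17] multiply intervals along a trail ($\otimes_i$), and add the results and intersect with $[-1,1]$ ($\oplus_i$).

**Example 1** We adapt the Radiotherapy network used in [13]. Therapy $T$ reduces the tumour ($R$), which improves life expectancy $L$. Therapy may also cause scar tissue at two sites $S_1,S_2$. Either may lead to a complication $K$, which lowers life expectancy.

| arc | $(T,R)$ | $(R,L)$ | $(T,S_j)$ | $(S_j,K)$ | $(K,L)$ |
|---|---|---|---|---|---|
| interval | $[\frac34,1]$ | $[\frac12,1]$ | $[0,\frac12]$ | $[0,1]$ | $[-\frac12,0]$ |

The three trails from $T$ to $L$ give $[\frac38,1]$, $[-\frac14,0]$ and $[-\frac14,0]$. Their sum is $[-\frac18,1]$ in every order, so the trade-off is not resolved. We will see that the possible influences are exactly $[0,1]$.

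### 2.1 Problem definition

Let the observed node $A$ be a root, and let there be no other evidence. In a given model, the influence of $A$ on $v$ is
$$\delta(v)=\Pr(v=1\mid A=1)-\Pr(v=1\mid A=0),$$
where $A$ is simply set to each of its values. The *range* of $v$ is the set of values of $\delta(v)$ over all models. It is a closed interval, since the models form a compact convex set on which $\delta(v)$ is continuous.

**INFLUENCE RANGE**

**Instance:** An interval network, a root $A$, and a node $B\ne A$.
**Question:** What is the range of $B$?

A model can be exponentially larger than the network, as the number of parents is not bounded.

## 3 Exact influence ranges

### 3.1 Construction for our proofs

Let $H$ be a subgraph of $G$ that contains $A$ and $B$, with a weight $w_{uv}\ge\ell_{uv}$ on each arc. For a set $S$ of parents of $v$ in $H$, put $w_v(S)=\sum_{u\in S}w_{uv}$ and
$$\varphi_v(S)=\min\{\,w_v(S),\ 1-\ell_v(\pi(v)\setminus S)\,\}.$$
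Here $\pi(v)$ still refers to $G$. Equivalently,
$$\varphi_v(S)=\ell_v(S)+\psi_v(S),\qquad \psi_v(S)=\min\{\,w_v(S)-\ell_v(S),\ 1-\ell_v(\pi(v))\,\}.\tag{1}$$
Thus $\varphi_v(\emptyset)=0$, and adding a parent $u$ to $S$ raises $\varphi_v$ by an amount in $[\ell_{uv},w_{uv}]$.

**Definition 2** *(Cascade)* In the cascade on $H$, the node $A$ is active. The other nodes of $H$ are visited in topological order, and $v$ becomes active with probability $\varphi_v(S)$, where $S$ is the set of its active parents in $H$. The *value* of the cascade is the probability that $B$ becomes active.

To compare a model with a cascade, we run the model twice with the same random numbers. Let $\theta_v$ be independent and uniform in $[0,1)$. Put $X_A=1$ and $X'_A=0$. For the other nodes, let $X_v=1$ if $\theta_v<f_v(X)$, and $X'_v=1$ if $\theta_v<f_v(X')$. Write
$$D_v=X_v-X'_v,\qquad d_v=f_v(X)-f_v(X').$$
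Given the earlier random numbers, $D_v$ equals the sign of $d_v$ with probability $|d_v|$, and is 0 otherwise. Hence $\delta(v)=\mathbb E D_v=\mathbb E d_v$ for $v\neq A$. Changing the parents one at a time gives
$$d_v=\sum_{u\in\pi(v)}D_ut_u\quad\text{for some }t_u\in I_{uv}.\tag{2}$$

**Lemma 3** *Let $v\neq A$ be a node of $H$, let $s\in\{-1,1\}$, and let $S$ be a set of parents of $v$ in $H$. Suppose that, for all $t\in I_{uv}$, we have $sD_ut\le w_{uv}$ if $u\in S$, and $sD_ut\le0$ if $u\in\pi(v)\setminus S$. Then*
$$s\,d_v\le\varphi_v(S)-\sum_{u\in\pi(v)\setminus S}\ell_{uv}|D_u|.$$

**Proof.** Let $\xi$ be the parent configuration that agrees with $X$ on $S$ and with $X'$ elsewhere. Changing one parent at a time, we find
$$s(f_v(X)-f_v(\xi))\le-\sum_{u\in\pi(v)\setminus S}\ell_{uv}|D_u|,\qquad s(f_v(\xi)-f_v(X'))\le w_v(S).$$
It remains to bound the second difference by $1-\ell_v(\pi(v)\setminus S)$. In $\xi$, set every forced parent outside $S$ to the value that makes $sf_v$ larger. In $X'$, set it to the value that makes $sf_v$ smaller. As $\xi$ and $X'$ agree outside $S$, each such parent is switched in exactly one of them. The difference therefore grows by at least $\ell_v(\pi(v)\setminus S)$, and it ends at no more than 1. □

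**Lemma 4** *Suppose that some nodes of $H$ are marked, the mark of $v$ being determined by $\theta_v$ and the earlier random numbers. Let $S_v$ be the set of marked parents of $v$ in $H$. If each $v\ne A$ is marked with conditional probability at most $\varphi_v(S_v)$, given the earlier random numbers, then $\mathbb E\varphi_B(S_B)$ is at most the value of the cascade.*

**Proof.** We build a cascade in which every marked node is active. Suppose that this has been done for the nodes before $v$, and let $S\supseteq S_v$ be the set of active parents of $v$. The probability that $v$ is marked is at most $\varphi_v(S_v)\le\varphi_v(S)$. So we can activate $v$ whenever it is marked, and use an extra coin to bring the total probability to $\varphi_v(S)$. At $B$, the inequality $\varphi_B(S_B)\le\varphi_B(S)$ gives the claim. □

### 3.2 Networks without trade-offs

Let $C$ be the value of the cascade on $H=G$ with $w_{uv}=\max\{|t|:t\in I_{uv}\}$. Let $\Lambda$ be the sum, over all directed paths from $A$ to $B$, of the product of the numbers $\ell_{uv}$ on the path.

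**Theorem 5** *In every model of every interval network, $|\delta(B)|\le C$. If every interval $[p,q]$ has $p+q\ge0$, then some model has $\delta(B)=C$. If every interval has $p\ge0$, then the range of $B$ is $[\Lambda,C]$.*

**Proof.** Mark $v$ if $D_v\ne0$. Lemma 3, applied to $S_v$ with both values of $s$, gives $|d_v|\le\varphi_v(S_v)$. By Lemma 4, $|\delta(B)|\le\mathbb E|d_B|\le C$.

If $p+q\ge0$ on every arc, then $[\ell_{uv},w_{uv}]\subseteq I_{uv}$. We obtain a model by taking $f_v(x)=\varphi_v(\{u:x_u=1\})$. For $A=0$, all nodes are 0. For $A=1$, the nodes with value 1 are distributed as the active nodes of the cascade. Hence $\delta(B)=C$.

If $p\ge0$ on every arc, then (2) shows by induction that $D_v\ge0$. It follows that
$$\delta(v)\ge\sum_{u\in\pi(v)}\ell_{uv}\,\delta(u)\qquad(v\ne A),\tag{3}$$
with equality for the minimal tables. So the least value of $\delta(B)$ is $\Lambda$. □

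Since $\varphi_v(S)\le w_v(S)$, the value $C$ is at most the path sum of the weights. It is also at most the percolation bound of [14] with the node coefficients $\min\{1,w_v(\pi(v))\}$ that the intervals provide. For symmetric intervals, Theorem 5 shows that no better bound follows from the coefficients on the arcs.

The strength of an influence is not preserved when an arc is traversed backwards [13]. If no arc is forced or negative, we can nevertheless give the exact upper limit for any observed node.

**Corollary 6** *Let all intervals have the form $[0,q]$, and let $A$ be any node. Over the models with $0<\Pr(A=1)<1$, the supremum of $\Pr(B=1\mid A=1)-\Pr(B=1\mid A=0)$ is the value of the cascade in which $A$ and all its ancestors are active from the start.*

**Proof.** Let $W$ consist of $A$ and its ancestors. Since $W$ contains the parents of its nodes, conditioning on the values of $W$ is the same as setting them. Couple any two such settings, and mark all of $W$. The first part of the proof of Theorem 5 shows that the two probabilities of $B=1$ differ by at most the stated value. The probabilities given $A=1$ and $A=0$ are averages of such probabilities, so the bound holds for them too.

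Conversely, for small $\gamma>0$ give each $v\in W$ the table $\gamma\prod_{u\in\pi(v)}x_u$, and give the other nodes the tables $\varphi_v$. Given $A=1$, all nodes of $W$ are 1. Given $A=0$, they are all 0 with probability tending to 1 as $\gamma\to0$. □

From here on, $A$ is again a root.

### 3.3 Networks with trade-offs

A *signed path* is a directed path with a non-zero number chosen from the interval of each arc. Its sign is the sign of the product, and the empty path is positive. Let $\mathrm{In}(v)$ be the set of signs of signed paths from $A$ to $v$, and $\mathrm{Out}(v)$ the set for paths from $v$ to $B$.

A *route* is a signed path from $A$ to $B$, and an *inner node* is a node other than $A$ and $B$ that lies on a route. The *pure* nodes are $A$, $B$, and the inner nodes through which all routes have the same sign. A pure inner node has $|\mathrm{In}(v)|=|\mathrm{Out}(v)|=1$.

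**Definition 7** *(Separated trade-offs)* An instance has separated trade-offs if

- **(S1)** no inner node $v$ has $|\mathrm{In}(v)|=|\mathrm{Out}(v)|=2$, and
- **(S2)** every forced arc that enters $B$ or an inner node joins two pure nodes.

Both conditions can be checked in linear time. They hold, for example, if every node lies on a route and the positive routes meet the negative routes only in $A$ and $B$. They also allow the two kinds of route to share nodes, if these nodes satisfy (S1) and the arcs at these nodes are not forced.

For $s\in\{+,-\}$, let $H^s$ consist of $A$, $B$ and all routes of sign $s$. The weight of an arc of $H^s$ is the largest absolute value that a route of sign $s$ can choose on it. Let $C^s$ be the value of the cascade on $H^s$. Let $\Lambda^s$ be the sum of the products $\prod\ell_{uv}$ over the directed paths from $A$ to $B$ that consist of forced arcs and have sign $s$.

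**Theorem 8** *If the trade-offs are separated, then the range of $B$ is*
$$[\,\Lambda^+-C^-,\ \ C^+-\Lambda^-\,].$$

**Proof.** Exchanging the two values of $B$ negates $\delta(B)$ and the sign of every route. It therefore suffices to show that the maximum of $\delta(B)$ is $C^+-\Lambda^-$. Write $H=H^+$.

*Structure.* A positive route through $v$ has the same sign before $v$ as after $v$. This sign lies in $\mathrm{In}(v)\cap\mathrm{Out}(v)$, so by (S1) it does not depend on the route. Call it $\sigma_v$, with $\sigma_A=\sigma_B=1$. For every arc $(u,v)$ of $H$ we then have
$$(\sigma_u\sigma_vI_{uv})\cap[0,1]=[\ell_{uv},w_{uv}].\tag{4}$$

Let $N$ consist of $A$ and the pure inner nodes on negative routes. It meets $H$ only in $A$. Let $F$ be the set of nodes $u$ for which $(u,B)$ is a forced arc outside $H$. By (S2), a forced arc into $B$ or into an inner node lies on a route and has pure ends. This has two consequences.

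(a) Every forced arc into an inner node of $H$ belongs to $H$.

(b) $F\subseteq N$, and every forced arc into a node of $N$ starts in $N$.

Let $\lambda(u)$ be the sum of $\prod\ell$ over the directed paths from $A$ to $u$, with $\lambda(A)=1$. A path of forced arcs from $A$ to $B$ is negative exactly when its last arc lies outside $H$. Hence
$$\Lambda^-=\sum_{u\in F}\ell_{uB}\,\lambda(u).$$

*Upper bound.* Fix a model. By (2) and induction, $D_v\ne0$ implies $D_v\in\mathrm{In}(v)$. Mark a node $v$ of $H$ if $D_v=\sigma_v$.

Let $v\ne A$ be in $H$, and suppose that $\sigma_vD_ut>0$ for a parent $u$ and some $t\in I_{uv}$. Take a signed path of sign $D_u$ from $A$ to $u$, then the arc $(u,v)$ with the number $t$, and then a signed path of sign $\sigma_v$ from $v$ to $B$. This is a positive route. So $(u,v)$ belongs to $H$ and $D_u=\sigma_u$, that is, $u\in S_v$.

Together with (4), this shows that Lemma 3 applies with $S=S_v$ and $s=\sigma_v$. The node $v$ is therefore marked with conditional probability $\max\{0,\sigma_vd_v\}\le\varphi_v(S_v)$. Since $F$ is disjoint from $S_B$, Lemmas 3 and 4 give
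$$\delta(B)=\mathbb Ed_B\le C^+-\sum_{u\in F}\ell_{uB}\,\mathbb E|D_u|.$$

For $v\in N\setminus\{A\}$, all non-zero terms of (2) have the single sign in $\mathrm{In}(v)$. Thus $\mathbb E|D_v|=\mathbb E|d_v|\ge\sum_u\ell_{uv}\mathbb E|D_u|$. By (b) and induction, $\mathbb E|D_v|\ge\lambda(v)$ on $N$. We conclude that $\delta(B)\le C^+-\Lambda^-$.

*A model that attains the bound.* For $v$ in $H$, put $y_v=x_v$ if $\sigma_v=1$, and $y_v=1-x_v$ otherwise. Let $Y_v$ be the set of parents $u$ of $v$ in $H$ with $y_u=1$. At an inner node $v$ of $H$, let $y_v=1$ with probability $\varphi_v(Y_v)$. This respects the arcs of $H$ by (4). The other arcs into $v$ have no effect, which is allowed by (a). At $B$ we take
$$f_B=\varphi_B(Y_B)+\sum_{u\in F}\ell_{uB}z_u,$$
with $z_u$ as in the minimal table. This respects all arcs into $B$, and it is at most 1 because $\varphi_B(Y_B)\le1-\ell_B(F)$. All remaining nodes get their minimal tables.

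For $A=0$, the variables $y_v$ of $A$ and the inner nodes of $H$ are all 0. For $A=1$, they follow the cascade. So the first term of $f_B$ contributes $C^+$ to $\delta(B)$. By (b), the nodes of $N$ depend only on nodes of $N$, and their tables are affine. The second term therefore contributes the sum of the signed products along the forced paths that enter $B$ from $F$, which is $-\Lambda^-$. □

In particular, the trade-off is resolved as positive in every model if and only if $\Lambda^+\ge C^-$.

In Example 1 we have $\Lambda^+=\frac38$, $\Lambda^-=0$ and $C^+=1$. In the negative cascade, $K$ is active with probability $\frac34$, and $\varphi_L(\{K\})=\frac12$. Thus $C^-=\frac38$, and the range is $[0,1]$.

## 4 Complexity of the problem

The path sums can be computed in polynomial time by dynamic programming. The difficulty lies in the cascades.

### 4.1 #P-hardness proof

We use two #P-hard problems: counting the independent sets of a bipartite graph [15], and counting the subsets of positive integers $a_1,\dots,a_n$ with sum at most $K$ (see [5]).

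**Theorem 9** *INFLUENCE RANGE is #P-hard under Turing reductions, in each of the following cases:*

1. *all intervals are $[0,\frac12]$ or $[0,1]$;*
2. *all intervals have the form $[0,q]$, and the underlying undirected graph has treewidth at most two.*

**Proof.** By Theorem 5, the upper limit of the range is $C$ in both cases.

For the first case, take a bipartite graph with $n$ vertices. For each left vertex $i$, add an arc $(A,U_i)$ with interval $[0,\frac12]$. For each right vertex $j$, add an arc $(V_j,Z_j)$ with $[0,\frac12]$ and an arc $(Z_j,B)$ with $[0,1]$. For each edge $ij$, add $(U_i,V_j)$ with $[0,1]$. The cascade tosses one fair coin per vertex, and $B$ stays inactive exactly when the successful vertices form an independent set. So there are $2^n(1-C)$ independent sets.

For the second case, discard all $a_i>K$. For $M\in\{K,K+1\}$, take arcs $(A,U_i)$ with $[0,\frac12]$ and $(U_i,B)$ with $[0,a_i/M]$. The underlying graph has treewidth at most two. If $Z$ is the sum of a uniformly random subset, then the value $C_M$ satisfies $MC_M=\mathbb E\min\{M,Z\}$. Hence $(K+1)C_{K+1}-KC_K=\Pr(Z>K)$, which gives the count. □

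### 4.2 Approximating the range

Both sides of a trade-off may be exponentially small, so direct simulation of the cascades is not accurate enough. We need a relative error. Such estimates are known for two-terminal reliability [7, 8], where arcs fail independently. Our cascades are not given in that form, so we include a proof. Its ingredients are known: the backward recursion over single nodes is used in [8], the improvement of crude estimates goes back to Sinclair and Jerrum [18], and particle splitting to Kahn and Harris [11].

Number the nodes $0,\dots,n$ in topological order, with $A=0$ and with target $n$. By (1), both $\varphi_v$ and $\psi_v$ vanish on $\emptyset$ and satisfy
$$\varphi(S)\le\varphi(T)+\varphi(U)\quad\text{whenever }S\subseteq T\cup U.\tag{5}$$

**Lemma 10** *The value of a cascade, also with $\psi_n$ in place of $\varphi_n$, can be estimated with relative error $\varepsilon$ and failure probability $\eta$ in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.*

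**Proof.** Let $h_j(S)$ be the probability that $n$ ends up active, given that $S$ is the active set after step $j$. By (5), runs from $S$, $T$ and $U$ can be coupled so that an inclusion $S\subseteq T\cup U$ persists. To do so, place intervals of lengths $\varphi(T)$ and $\varphi(U)$ end to end on a circle of length 1, start an interval of length $\varphi(S)$ where the first one starts, and draw one random point. Hence $h_j$ also satisfies (5). As $h_j(\emptyset)=0$,
$$\max_{u\in S}h_j(\{u\})\le h_j(S)\le\sum_{u\in S}h_j(\{u\}).$$

Suppose that for all $j>i$ and $u\le j$ we know numbers $a_{ju}$ between $h_j(\{u\})$ and $4h_j(\{u\})$, with exact values for $j=n$. Then $g_j(S)=\sum_{u\in S}a_{ju}$ satisfies $h_j\le g_j\le rh_j$, where $r=4(n+1)$. To estimate $h_i(S)$, let $g_i(S)$ be the expected value of $g_{i+1}$ after one step from $S$. It satisfies the same inequalities, and if it is 0 we return 0.

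Otherwise, start with one particle in state $S$ at level $i$. A particle in state $T$ at level $j-1$ has at most two possible next states $T'$. For each, create a number of particles in state $T'$ by rounding
$$\Pr(T\to T')\,g_j(T')/g_{j-1}(T)$$
to a neighbouring integer, independently and without bias.

Let $M_j$ be the sum of $h_j/g_j$ over the particles at level $j$. This is a martingale. It starts at $\mu=h_i(S)/g_i(S)\in[1/r,1]$, and $M_n$ is the final number of particles. Unbiased rounding of $x\geq0$ has variance at most $x$, and $h_j/g_j\le1$. So the conditional variance of $M_j$ is at most $M_{j-1}$, and
$$\operatorname{Var}M_n\le n\mu\le nr\mu^2.$$
The expected number of particles at any level is at most $r\,\mathbb EM_j\le r$.

By Chebyshev's inequality, the average of $\lceil8nr/\varepsilon^2\rceil$ independent copies of $g_i(S)M_n$ has relative error at most $\varepsilon$ with probability at least $\frac78$. We abandon such a batch if it uses more than eight times our bound on its expected number of particles, which has probability at most $\frac18$. The median of $O(\log(n/\eta))$ batches then fails with probability at most $\eta/(2n^2)$.

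Apply this for $i=n-1,\dots,1$ to each $h_i(\{u\})$, with relative error $\frac13$. Multiplying a non-zero estimate by $\frac32$ and rounding up to a power of two gives a valid $a_{iu}$. Finally, estimate $h_0(\{0\})$ with relative error $\varepsilon$.

A non-zero $h_j(S)$ is at least a product of $n$ non-zero transition probabilities. So all numbers have polynomial length as long as no estimate fails, and we stop if the resulting time bound is exceeded. Simulating the rational coins with fair bits adds an exponentially small failure probability. □

**Theorem 11** *Suppose that all intervals are non-negative, or that the trade-offs are separated. There is a randomised algorithm, polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$, that with probability at least $1-\eta$ returns an interval that contains the range of $B$ and is at most $1+\varepsilon$ times as long.*

**Proof.** For separated trade-offs, put $\Delta^s=C^s-\Lambda^s$ and $c=\Lambda^+-\Lambda^-$. By Theorem 8, the range is $[c-\Delta^-,c+\Delta^+]$.

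In the cascade on $H^s$, let $c_v$ be the probability that $v$ is active, and let $e_v$ be the expected value of $\psi_v$ on its active parents. By (1), $c_v=\sum_u\ell_{uv}c_u+e_v$, summed over the parents in $H^s$. By (4) and its counterpart for $H^-$, the forced paths from $A$ to $B$ within $H^s$ are exactly those of sign $s$. Unfolding the recursion therefore gives
$$\Delta^s=\sum_{v\ne A}\kappa_ve_v,$$
where $\kappa_v\ge0$ is the sum of $\prod\ell$ over the paths from $v$ to $B$ in $H^s$.

Lemma 10, with target $v$, estimates each $e_v$. After rescaling, we obtain numbers between $\Delta^s$ and $(1+\varepsilon)\Delta^s$, and these define the required interval. For non-negative intervals, the same argument applies to $C-\Lambda$ by Theorem 5. □

### 4.3 On the need for both conditions

We give two constructions from a graph with $n$ vertices and $m\geq1$ edges. Both have a node $U_i$ for each vertex and a node $Z_e$ for each edge.

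In the *cover network*, the arcs $(A,U_i)$, and the arcs $(U_i,Z_e)$ for $i\in e$, have interval $[0,1]$. Every $Z_e$ is a parent of a node $P$, and every $U_i$ is a parent of a node $P'$. These arcs have the one-point interval $\{1/(n+m)\}$. The arcs $(P,B)$ and $(P',B)$ have $\{\frac12\}$ and $\{-\frac12\}$. Condition (S1) holds, since $\mathrm{In}(v)=\{+\}$ for every inner node.

In the *cut network*, the arcs $(A,U_i)$ and $(Z_e,B)$ have interval $[-1,1]$. For $e=ij$ with $i<j$, the arc $(U_i,Z_e)$ has $[0,\gamma]$ and the arc $(U_j,Z_e)$ has $[-\gamma,0]$, where $\gamma=1/(4m)$. No arc is forced, so (S2) holds.

**Theorem 12** *Unless NP = RP, there is no algorithm with the guarantee of Theorem 11 for either of the following classes:*

1. *instances that satisfy (S1) and in which all intervals but one are non-negative;*
2. *instances without forced arcs.*

**Proof.** A range has length at most 2, so such an algorithm would find its upper limit within $2\varepsilon$. We show that, for an inverse polynomial $\varepsilon$, this determines the size $\tau$ of a minimum vertex cover or the size $c$ of a maximum cut. Both are NP-hard [9], and $\mathrm{NP}\subseteq\mathrm{BPP}$ implies NP = RP.

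In the cover network, the one-point intervals make the tables of $P$, $P'$ and $B$ affine. Thus
$$2(n+m)\,\delta(B)=\mathbb E\Big[\sum_eD_{Z_e}-\sum_iD_{U_i}\Big].$$
Each $D_{U_i}$ is 0 or 1. Let $T$ be the set of vertices where it is 1, and let $k$ be the number of edges that meet $T$. Only these edges can have $D_{Z_e}\neq0$, so the expression in brackets is at most $k-|T|$. Adding an endpoint of every other edge to $T$ gives a cover, so $k-|T|\le m-\tau$.

Equality holds if $U_i$ copies $A$ on a minimum cover and is 0 elsewhere, and each $Z_e$ is the disjunction of its parents. The upper limit is therefore $(m-\tau)/(2(n+m))$.

In the cut network, condition on the random numbers of all $U_i$. By (2), $|d_{Z_e}|\le\gamma$ unless $D_{U_i}D_{U_j}=-1$ for $e=ij$, in which case $|d_{Z_e}|\le2\gamma$. The edges of the latter kind lie in a cut. The $D_{Z_e}$ are now independent, and $D_B=0$ if all of them are 0. Hence
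$$\delta(B)\le\beta(c):=1-(1-2\gamma)^c(1-\gamma)^{m-c}.$$

To attain this bound, let $U_i$ copy $A$ on one side of a maximum cut and negate $A$ on the other side. For $e=ij$ with $i<j$, give $Z_e$ the table $b_e+\gamma x_{U_i}-\gamma x_{U_j}$ if $e$ is cut, and $b_e+\gamma x_{U_i}$ otherwise. Changing $A$ moves this table from one of its extreme entries to the other, over a distance $2\gamma$ or $\gamma$. Choose $b_e$ so that the entry for $A=0$ is 0 if the move is upward, and 1 if it is downward. Let $B=1$ exactly when some $Z_e$ differs from its value for $A=0$. Then $\delta(B)=\beta(c)$.

Finally, for $0\le k<m$ we have $\beta(k+1)-\beta(k)\ge\gamma(1-2\gamma)^m\ge1/(8m)$. □

## 5 Operator variants

We now ask how much of the exact range can be recovered by propagation. In this section all intervals are non-negative.

Let $v$ have parents $u_1,\dots,u_k$, with intervals $[p_i,q_i]$ on the arcs, and with intervals $[l_i,r_i]\subseteq[0,1]$ already computed for the parents. A *local operator* computes an interval for $v$ from these data alone. It is *sound* if, in every network with non-negative intervals, its output contains the range of $v$ whenever each $[l_i,r_i]$ contains the range of $u_i$. Propagation starts with $[1,1]$ at $A$ and $[0,0]$ at the other roots.

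The operators $\otimes_i$ and $\oplus_i$ return $[\sum p_il_i,\ \min\{1,\sum q_ir_i\}]$. We propose instead
$$\Gamma=\Big[\sum_ip_il_i,\ \ \sum_ip_ir_i+\mathbb E\min\Big\{\sum_i(q_i-p_i)\xi_i,\ 1-\sum_ip_i\Big\}\Big],$$
where the $\xi_i\in\{0,1\}$ are independent with $\Pr(\xi_i=1)=r_i$. This does not depend on any order of the parents. If the widths $q_i-p_i$ take a bounded number of distinct values, convolution evaluates $\Gamma$ in polynomially many arithmetic operations. This covers the enhanced signs and every fixed grid. Rounding outward by a relaxation scheme [13] preserves soundness.

**Theorem 13** *For networks with non-negative intervals, $\Gamma$ is sound, and the output of every sound local operator contains $\Gamma$.*

**Proof.** The lower limit is sound by (3). For the upper limit, let $V_i$ indicate that $u_i$ is active in the cascade on $G$. By Theorem 5, $\mathbb EV_i\le r_i$, and the largest value of $\delta(v)$ is
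$$\sum_ip_i\,\mathbb EV_i+\mathbb E\,\chi\Big(\sum_ib_iV_i\Big),$$
where $b_i=q_i-p_i$ and $\chi(t)=\min\{t,1-\sum p_i\}$.

We replace the $V_i$ one at a time by independent copies, a standard argument for positively dependent sums [3]. Let $R$ be the sum of the current terms other than the $i$-th. Then
$$\chi(b_iV_i+R)=\chi(R)+V_i\,\big(\chi(b_i+R)-\chi(R)\big).$$
As all $\varphi_u$ are monotone, $V_i$ and $R$ can be written as non-decreasing functions of independent uniform variables. The last factor is non-increasing in $R$, since $\chi$ is concave.

Harris' inequality [10] states that two bounded non-decreasing functions of independent variables have non-negative covariance. So $V_i$ and the last factor have non-positive covariance, and the replacement does not lower the expectation. Raising each mean to $r_i$ does not lower it either. This proves soundness.

Now take the network that has, besides the arcs into $v$, only arcs $(A,u_i)$ with intervals $[l_i,r_i]$. The range of $u_i$ is $[l_i,r_i]$, and the $u_i$ become active independently with probabilities $r_i$. By Theorem 5, the range of $v$ is exactly $\Gamma$. □

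In Example 1, $\Gamma$ gives $[0,\frac34]$ at $K$, where $\oplus_i$ gives $[0,1]$. Nevertheless, no local operator comes close to the range in general.

**Example 14** Connect $k$ stages in series. In each stage, the input has an arc with $[0,\frac12]$ to a node, which has two children. Both children are parents of the output. These last four arcs have $[0,1]$.

The cascade passes each stage with probability $\frac12$, so the range of the last output is $[0,2^{-k}]$. The operators $\otimes_i$ and $\oplus_i$ return $[0,1]$. Under $\Gamma$, a stage maps the upper limit $r$ to $r-r^2/4$. This map is increasing on $[0,1]$ and takes $1/(j+1)$ to at least $1/(j+2)$. By Theorem 13, every sound local operator therefore returns an upper limit of at least $1/(k+1)$.

## 6 Conclusion

In this paper, we determined the influences that an interval network permits when a root is observed and the intervals are non-negative or the trade-offs are separated. In an extreme model, one side of the trade-off acts as a threshold cascade, while the other side is affine and as weak as its intervals allow. Exact inference remains #P-hard where the order of addition plays no role, and local propagation can be exponentially inaccurate there. Within these two classes, sampling recovers the range with any prescribed relative precision.

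Theorem 12 shows that neither separation condition can simply be dropped, but it does not exclude other tractable classes. We have not treated several simultaneous observations or non-binary variables. For an observed node that is not a root, we have only the upper limit of Corollary 6. Extending that result to forced arcs is a natural next step.
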